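# Sampling Programs by Refining the Sketch: A Sharp Trade-off between Width and Solver Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity constraints turn a program synthesizer into a sampler from the Bayesian posterior, but they couple parts of the program that were independent. We determine how much coupling is needed. Suppose that programs have at most $n$ bits and that each solver call may restrict the sketch by an automaton of width $W$. We prove that the optimal number $Q$ of calls satisfies
$$\log W\cdot\log Q=(1+o(1))\,n\qquad\text{for }\ \log n\ll\log W\ll n/\log n,$$
and we obtain the corresponding law when a short consistent program is known to exist. The upper bound is a sampler that is exact except with probability $\delta$, at a cost polylogarithmic in $1/\delta$ and with no assumption on the tilt or on the number of consistent programs. The lower bound holds for all adaptive algorithms. Up to a constant factor in the exponent, it extends to arbitrary context-free restrictions. Thus a synthesizer that accepts nothing but a grammar can be made into a posterior sampler, and the optimal worst-case overhead is $2^{\Theta(\sqrt n)}$.

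## 1 Introduction

A synthesizer finds one program consistent with the data, whereas a Bayesian learner needs the posterior over all of them. Ellis, Solar-Lezama and Tenenbaum [1] connected the two tasks. Building on hashing-based samplers [2, 3], their system PROGRAMSAMPLE adds random parity constraints to a synthesis problem and obtains approximate posterior samples. They traced the main cost of this method to the way these constraints entangle decisions that the solver could otherwise make separately. Here we ask whether any reduction from sampling to synthesis can avoid that cost. We find the exact exchange rate, to first order in the exponent, between entanglement and solver calls.

### 1.1 Motivation and problem statement

Synthesizers exploit the compositional structure of programs, and a dense parity constraint ignores it. In [1], a direct use of parity constraints made the easiest benchmark intractable. The tilt correction of that paper reduces the number of constraints to roughly the logarithm of the number of consistent programs, so it works well only when there are few of those. Moreover, the standard interface of syntax-guided synthesis [4] has no place for parity constraints on program text. It accepts a specification and a grammar. We would like to sample through that interface.

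Formally, programs are the words of a known prefix-free set $S\subseteq\{0,1\}^{\le n}$. An unknown subset $X\subseteq S$ is consistent with the specification. As in [1], the target is
$$p(x)=\frac{2^{-|x|}}{Z}\quad(x\in X),\qquad Z=\sum_{x\in X}2^{-|x|}.$$
We are given an integer $L$ with $1\le L\le n$ and $Z\ge2^{-L}$. The length of any consistent program will do, and $L=n$ assumes only that $X$ is nonempty. Logarithms are binary, $H_2$ is the binary entropy function, and we put
$$\Lambda=\Lambda(n,L)=n\,H_2\big(\min\{L/n,\,1/2\}\big),\qquad \lambda=\lceil3\log n\rceil+12.$$
So $\Lambda=n$ when $L\ge n/2$, and $\Lambda\le L\log(en/L)$ always.

### 1.2 Program synthesis by grammar refinement

A *filter of width $W$* is an automaton with layers $0,\dots,n$ and at most $W$ states per layer. Its start state is in layer 0. Transitions are labelled by bits and go from each layer to the next, and any states may be accepting. A *solver call* submits a filter and learns whether it accepts some member of $X$. This is the sampler's only access to $X$.

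The quantity $\log W$ measures entanglement: it is the number of bits carried from one part of the program to the next. Any $K$ parity constraints form a filter of width at most $2^K$. Nondeterministic filters also capture constraints with any number of auxiliary variables, provided they can be checked in program order while holding $\log W$ bits at a time.

A filter can be absorbed into the sketch. Suppose the sketch is a grammar in which the productions of each nonterminal carry a prefix code, and a program is encoded by concatenating codewords along its leftmost derivation. The product construction [5] annotates each nonterminal with a pair of filter states. The result is a grammar for exactly the accepted programs, of size $(nW)^{O(1)}$ for a fixed sketch. A solver call is therefore an ordinary synthesis problem with the original specification and a refined sketch.

Yes/no answers lose little. The shortest accepted member of $X$, with ties broken lexicographically, can be found in $O(n)$ calls by fixing its length and then its bits. This does not increase the width of a filter, and it increases the size of a grammar only polynomially. Our lower bounds therefore also hold for a solver that returns this program.

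### 1.3 Contribution

**Theorem 1.** *Let $s$ be an integer with $4\lambda\le s\le n$.*

*(a) For every $\delta\in(0,1)$ there is a sampler that outputs each $x\in X$ with probability at least $(1-\delta)p(x)$. It uses deterministic filters of width $2^s$ and makes at most*
$$2^{\Lambda/(s-2\lambda)}\cdot\mathrm{poly}\big(n,\log(1/\delta)\big)$$
*calls.*

*(b) Let $1\le m\le2^{\Lambda/s}$ be an integer. Suppose an adaptive randomized algorithm makes at most $Q\ge1$ calls with nondeterministic filters of width $2^s$. Suppose that on every instance its output is within total variation $1/2$ of $m$ independent samples from $p$. Then*
$$\log Q\ \ge\ \log m+\Big(1-O\big(\sqrt{\log n/s}\,\big)\Big)\frac{\Lambda}{s}-O(\log n).$$
*This holds even if a consistent program of length $L$ is known in advance.*

For a single sample, the two parts give
$$\log W\cdot\log Q=(1+o(1))\,\Lambda\qquad\text{whenever }\ \log n\ll\log W\ll\Lambda/\log n.$$
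Allowing more general grammars changes at most the constant in the worst case.

**Theorem 2.** *Let $L\ge n/2$ and $G\ge n$. Suppose each call may submit any context-free grammar over $\{0,1\}$ of size at most $G$, and learns whether it generates a member of $X$. Then drawing one sample within total variation $1/2$ of $p$ requires $2^{\Omega(n/\log G)}/\mathrm{poly}(n)$ calls.*

These theorems have three consequences.

- **Sampling is only subexponentially harder than synthesis.** Take $s=\lceil\sqrt\Lambda\,\rceil+4\lambda$. If a synthesizer solves each size-$G$ refinement of a problem in time $\tau G^{O(1)}$, then the posterior can be sampled in time $\tau\,2^{O(\sqrt\Lambda)}\,\mathrm{poly}(n,\log(1/\delta))$. For example, when $n=O(L)$, synthesis time $2^{cL}$ becomes sampling time $2^{cL+O(\sqrt L)}$.
- **Entanglement is unavoidable.** Let $\Lambda\gg\log^2n$. The least width that permits polynomially many calls is $2^{\Theta(\Lambda/\log n)}$. The least possible product $WQ$ is $2^{(2+o(1))\sqrt\Lambda}$. With context-free queries and $L\ge n/2$, the least possible total size of the submitted grammars is $2^{\Theta(\sqrt n)}$.
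- **The cost is not a one-time calibration.** By part (b), it is paid again for each of the first $2^{\Lambda/s}$ samples.

## 2 The sampling algorithm

A filter of width $2^s$ can keep $s$ parity constraints open at a time, so we use a banded constraint matrix. The difficulty is where to put the band. If $X$ varies only in the first half of the program, the constraints must be spent there. If it varies only in the second half, they must be saved. Different programs in $X$ may also need different placements.

We show that a list of about $2^{\Lambda/s}$ placements serves almost every member of every set $X$. We pick one at random and correct the resulting bias. All proofs are in the supplement.

### 2.1 Getting accurate samples from narrow constraints

**The embedding.** We use the padding embedding that appears as a baseline in the supplement of [1]:
$$E=\{z\in\{0,1\}^n:\text{some prefix of }z\text{ is in }X\}.$$
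Write $\alpha(F)=|F|/2^n$ for the density of a set $F\subseteq\{0,1\}^n$. Then $\alpha(E)=Z$, and the program that begins a uniform element of $E$ has law $p$. For a word $v$ with $|v|\le n$, let
$$E_v=\{z\in\{0,1\}^n:\text{the first $n$ bits of $vz$ are in }E\}.$$
Its density is the fraction of completions of $v$ that lie in $E$.

One solver call decides whether a filter on $n$-bit strings accepts a member of $E_v$. To form the call, prepend a chain of states reading $v$ and delete all states from which acceptance is impossible. Then cut the automaton after layer $n$ and make every state accepting. This preserves width and determinism. We may therefore work with a set $F\subseteq\{0,1\}^n$ that we can query directly.

**The banded projections.** In this section let $w=s-2\lambda$ and $k=\lceil n/w\rceil$. A *schedule* is a function $c$ on $\{0,\dots,kw\}$ such that:

- $c(0)=0$;
- $c$ has slope 0 or slope 1 on each of the $k$ blocks $[jw,(j+1)w]$;
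- at most $L/w+2$ blocks have slope 0.

Let $B$ be the number of schedules. Given a number $K$ of constraints, a schedule assigns to position $i$ the *window*
$$R_i=\{c(i-1)+1,\dots,c(i-1)+s\}\cap\{1,\dots,K\}.$$
To draw a *random banded matrix* $h\in\mathbb F_2^{K\times n}$, first choose a uniform schedule. Then fill column $i$ with independent fair bits in the rows $R_i$ and zeros elsewhere.

Every system $hx=b$ is a deterministic filter of width $2^s$. Indeed, after $i$ bits have been read, the rows up to $c(i)$ are complete and can be checked, while the rows beyond $c(i)+s$ are untouched. Only $s$ partial sums need to be stored.

Say that $h$ *isolates* $x\in F$ if $hx'\ne hx$ for every other $x'\in F$. Let $\rho(x)$ be the probability of this event.

**Proposition 1.** *If $\alpha(F)\ge2^{-L-\lambda}$ and $K\ge\log|F|+\lambda$, then $\rho(x)\ge1/(2B)$ for all but a $1/(400n)$ fraction of $x\in F$.*

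**Correcting for the schedule.** Some strings are served by many schedules and others by just one. We cancel this bias with a waiting time, as in the coverage estimator of [8]. Let $M=2B\lambda$. A *trial* consists of three steps.

1. Draw a random banded $h$ and a uniform $b\in\mathbb F_2^K$. Fail unless exactly one $x\in F$ satisfies $hx=b$.
2. Draw $j$ uniformly from $\{0,\dots,M-1\}$.
3. Draw $j$ fresh banded matrices one at a time, and fail as soon as one isolates $x$. Succeed if none does.

Each uniqueness test takes $2n+1$ calls, since we can find the lexicographically first and last solutions by fixing bits. Step 3 can be long, but a string that makes it long is correspondingly unlikely to pass step 1. This keeps the total cost linear in $B$. Counting successful trials gives the following estimator.

**Proposition 2.** *Let $F\subseteq\{0,1\}^n$ be arbitrary. With $B\cdot\mathrm{poly}(n)\log(2/\eta)$ calls of width $2^s$, one can compute $\hat\alpha\ge0$ such that, with probability at least $1-\eta$,*
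$$|\hat\alpha-\alpha(F)|\le\frac{\alpha(F)+2^{-L}}{40n}.$$

**The rejection step.** We now apply the method of [9] to the smoothed densities
$$f(v)=\alpha(E_v)+2^{-L}.$$
The added term lets Proposition 2 estimate $f(v)$ to small relative error even when $E_v$ is very sparse. It at most doubles the total mass. In Algorithm 1, $\hat f(v)=\hat\alpha(E_v)+2^{-L}$ is computed with $\eta=\delta2^{-n-2}$ when first needed, and is then stored. The empty word is written $\varnothing$.

---

**Algorithm 1** BANDSAMPLE

**Input:** $n$, $L$, $s$, failure probability $\delta$

Repeat $\lceil5\ln(2/\delta)\rceil$ times:

1. Build $z\in\{0,1\}^n$ from left to right, extending a prefix $v$ by the bit $a$ with probability $\hat f(va)/(\hat f(v0)+\hat f(v1))$.
2. Let $r(z)$ be the product of the $n$ probabilities used.
3. If $z\in E$, then with probability $\min\{1,\ 1/(2^{n+1}\hat f(\varnothing)\,r(z))\}$ **return** the prefix of $z$ that lies in $X$.

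**Return** failure.

---

**Proposition 3.** *Algorithm 1 makes $B\cdot\mathrm{poly}(n,\log(1/\delta))$ calls and returns each $x\in X$ with probability at least $(1-\delta)p(x)$.*

In particular, the divergence $D(p\,\|\,\text{output})$, which is the accuracy measure of [1], is at most $\log\frac1{1-\delta}$.

## 3 Lower bounds

We hide a family of programs among randomly scattered ones. The hidden family has constants in some unknown blocks and is free in the others. A permissive query is satisfied by the scattered programs and reveals nothing. A restrictive query is useful only if it guesses where the constants are.

In this section $w,k,t$ are new parameters satisfying
$$1\le t\le k,\qquad kw+1\le n,\qquad tw+6\le L.\tag{1}$$
Let $N=2^w$ and $\beta=\binom kt$. View a string in $\{0,1\}^{kw}$ as $k$ blocks of $w$ bits. A *pattern* $y$ fixes the values of a set $T$ of $t$ blocks and leaves the others free. There are $\beta N^t$ patterns. Let $Y(y)$ be the set of strings that agree with $y$.

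We use the program space $S=\{0^L\}\cup1\{0,1\}^{kw}$. A query determines the set $C$ of strings $z\in\{0,1\}^{kw}$ for which it accepts $1z$. The query *hits* $y$ if $C\cap Y(y)\neq\emptyset$. In that case let $x_C(y)$ be the lexicographically first element of the intersection.

Call a query *$(m,\Gamma)$-revealing* if every set $\mathcal H$ of patterns that it hits satisfies
$$|\mathcal H|\le N^t/m+\Gamma\,|x_C(\mathcal H)|.\tag{2}$$
Informally, the string $x_C(y)$ reveals which blocks were fixed, up to $\Gamma$ possibilities.

**Proposition 4.** *Assume (1), $\Gamma\ge1$ and $1\le m\le N^t/100$. Suppose an algorithm uses only $(m,\Gamma)$-revealing queries. Suppose that for every $X\subseteq S$ containing $0^L$, its output is within total variation $1/2$ of $m$ independent posterior samples. Then it makes at least $m\beta/(400\Gamma)$ calls in the worst case.*

### 3.1 Refining by automata

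The first $i$ blocks of $x_C(y)$ are determined by the first $i$ blocks of $y$ and one state of the filter. Their information content is therefore about $w$ times the number of fixed blocks among them, plus at most $s$. If $w$ is slightly larger than $s$, that number can be read off.

**Proposition 5.** *Let $g\ge2\lambda$ be an integer and let $w=s+2g+3\lambda$. For every $m\ge1$, every nondeterministic filter of width $2^s$ is $(m,\Gamma)$-revealing with*
$$\Gamma=2n^2(m\beta)^{(2\log n)/g}.$$

### 3.2 Refining by context-free grammars

A context-free grammar can couple distant blocks, for example by making one the mirror image of another. However, each fixed bit can be passed on to only one other block, apart from a small amount of information held in nonterminals. Most free blocks of $x_C(y)$ are therefore recognizably simple.

**Proposition 6.** *Let $\sigma\ge\log(n+1)$ be an integer, $k=2^{13}t$ and $w=40\cdot2^{13}\sigma$. Suppose $C$ consists of the length-$kw$ strings of a grammar in Chomsky normal form with at most $2^\sigma$ nonterminals. Then the query is $(1,2^{12t})$-revealing.*

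## 4 Discussion

### 4.1 Related work

With unrestricted side constraints, polynomially many calls suffice for isolation, counting and sampling [9, 10, 11]. Later work has refined the number of calls [12, 13]. Sparse parity constraints [14, 15] reduce the number of variables in each constraint. Their supports are scattered across the program, so sparsity alone does not give small width. When the solution set is itself given by a small grammar, it can be approximately counted in polynomial time [16]. In our setting $X$ is arbitrary, and only the queries are grammars.

The closest work is by Dell, Lapinskas and Meeks [6, 7], who count and sample hyperedges using a colourful decision oracle. Their queries are product sets, which are filters that forget their state at block boundaries. Applied to blocks of $s$ bits, their algorithms give $2^{O(n\log n/s)}$ calls, and hence total overhead $2^{O(\sqrt{n\log n})}$. Their lower bound concerns product queries only, and it becomes vacuous once the number of blocks exceeds a small power of the block length. Theorem 1 removes the logarithm and identifies the leading constant and the dependence on $L$. It also proves optimality against queries that carry state. The general plan of planting a structured set in a random background also underlies the lower bounds of [7].

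Several other ingredients are classical. Proposition 1 combines Slepian–Wolf binning [17], which has a sequential form [18], with the decomposition into error events used for convolutional codes [19]. Random band matrices are used for hashing in [20]. Our schedules are a version of the Kolmogorov–Tikhomirov cover of Lipschitz functions [21]. Hitting a pattern is the problem of writing to a memory with stuck cells [22].

### 4.2 Limitations of the approach

The results are asymptotic. The polynomial factors are large, and we make no claim of a speedup at the problem sizes in [1]. The running-time consequence assumes a synthesizer whose cost grows polynomially with the size of the refined grammar.

The lower bounds concern black-box use of the solver, with constraints that follow the order or the nesting of the program text. They do not apply to a sampler that inspects the specification or the internals of the solver. Nor do they apply to constraints that are easy for a different reason, such as Gaussian elimination.

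### 4.3 Future work

The optimal constant for context-free queries remains open. It would also be useful to know how many schedules real posteriors need. If a few schedules cover most of the mass across a domain, they could be learned from related tasks, and their number would replace $B$ in the isolation step.

## References

[1] K. Ellis, A. Solar-Lezama, J. B. Tenenbaum. Sampling for Bayesian program learning. NIPS, 2016.

[2] C. Gomes, A. Sabharwal, B. Selman. Near-uniform sampling of combinatorial spaces using XOR constraints. NIPS, 2006.

[3] S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Embed and project: discrete sampling with universal hashing. NIPS, 2013.

[4] R. Alur et al. Syntax-guided synthesis. FMCAD, 2013.

[5] Y. Bar-Hillel, M. Perles, E. Shamir. On formal properties of simple phrase structure grammars. Z. Phonetik, Sprachwissenschaft und Kommunikationsforschung, 1961.

[6] H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colourful decision oracle. SODA, 2020.

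[7] H. Dell, J. Lapinskas, K. Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. arXiv:2211.03874.

[8] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms, 1989.

[9] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.

[10] L. Stockmeyer. The complexity of approximate counting. STOC, 1983.

[11] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.

[12] R. Delannoy, K. S. Meel. On almost-uniform generation of SAT solutions: the power of 3-wise independent hashing. LICS, 2022.

[13] D. Chakraborty, S. Chakraborty, G. Kumar, K. S. Meel. Approximate model counting: is SAT oracle more powerful than NP oracle? arXiv:2306.10281.

[14] S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Low-density parity constraints for hashing-based discrete integration. ICML, 2014.

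[15] K. S. Meel, S. Akshay. Sparse hashing for scalable approximate model counting: theory and practice. LICS, 2020.

[16] K. S. Meel, A. de Colnet. #CFG and #DNNF admit FPRAS. arXiv:2406.18224.

[17] D. Slepian, J. Wolf. Noiseless coding of correlated information sources. IEEE Trans. Inf. Theory, 1973.

[18] S. Draper, C. Chang, A. Sahai. Sequential random binning for streaming distributed source coding. ISIT, 2005.

[19] A. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. IEEE Trans. Inf. Theory, 1967.

[20] M. Dietzfelbinger, S. Walzer. Efficient Gauss elimination for near-quadratic matrices with one short random block per row, with applications. ESA, 2019.

[21] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.

[22] A. Kuznetsov, B. Tsybakov. Coding in a memory with defective cells. Problemy Peredachi Informatsii, 1974.

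---

# Supplement

## 1 Proofs

We use one elementary fact repeatedly. If $P$ and $P'$ are distributions on a finite set, then
$$\Pr_{\xi\sim P}\big[P(\xi)<2^{-\lambda}P'(\xi)\big]\le2^{-\lambda}.\tag{3}$$

### Proof of Proposition 1

Let $\mu$ be the uniform distribution on $F$. For $x\in F$ put
$$I(i)=-\log\mu(x_{\le i}),$$
where $\mu(x_{\le i})$ is the probability of the length-$i$ prefix of $x$. The function $I$ is nondecreasing, with $I(0)=0$ and $I(n)=\log|F|$.

**Step 1: most strings have a fitting schedule.** Call $x$ *regular* if $I(j)-I(i)\le j-i+\lambda$ for all $0\le i<j\le n$. Apply (3), conditionally on $x_{\le i}$, with $P'$ uniform on the next $j-i$ bits. A union bound shows that all but an $n^22^{-\lambda}$ fraction of $F$ is regular.

Fix a regular $x$ and define
$$J(i)=\min_{0\le j\le i}\big(I(j)+i-j\big).$$
Then $I(i)-\lambda\le J(i)\le I(i)$. Since $J(i)=\min\{I(i),J(i-1)+1\}$, the increments of $J$ lie in $[0,1]$. Extend $J$ from $n$ to $kw$ with slope 1.

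Set $c(jw)=w\lfloor J(jw)/w\rfloor$ and interpolate linearly. Each block has slope 0 or 1. Using $w\ge2\lambda$, the number of blocks of slope 0 is
$$k-\Big\lfloor\frac{J(kw)}w\Big\rfloor<\frac{n-J(n)}w+1\le\frac{L+2\lambda}w+1\le\frac Lw+2.$$
So $c$ is a schedule.

On each block $J-c$ is monotone, and at both ends it lies in $[0,w)$. Hence
$$c(i)\le I(i)<c(i)+w+\lambda\qquad(0\le i\le n).$$
Since $c(i)\le c(i-1)+1$, $s=w+2\lambda$ and $K\ge I(n)+\lambda$, it follows that
$$R_i\ \supseteq\ \mathbb Z\cap\big(I(i-1),\ I(i)+\lambda\big]\qquad(1\le i\le n).\tag{4}$$

**Step 2: collisions under this schedule.** Let $x'\in F$ differ from $x$ exactly on a nonempty set $D$ of positions. The coordinates of $h(x-x')$ are independent fair bits on $U=\bigcup_{i\in D}R_i$ and are zero elsewhere. So $\Pr[hx'=hx]=2^{-|U|}$.

Split $U$ into maximal runs of consecutive integers, and suppose there are $q$ runs. Each window $R_i$ with $i\in D$ is nonempty and lies in one run. The left endpoints of the windows are nondecreasing in $i$. The runs therefore split $D$ into $q$ consecutive groups.

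If a group has first position $i$ and last position $j$, call $[i,j]$ its span. Applying (4) to $i$ and $j$ shows that its run contains every integer in $(I(i-1),I(j)+\lambda]$. The run thus has at least $I(j)-I(i-1)+\lambda-1$ elements. If $A$ is the union of the $q$ disjoint spans, we get
$$\Pr[hx'=hx]\le2^{-(\lambda-1)q}\,\pi_A(x),\qquad\text{where }\ \pi_A(x)=\prod_{i\in A}\mu(x_i\mid x_{<i}).$$
Let $\nu_A(x)$ be the number of elements of $F$ that agree with $x$ outside $A$. Under the fitting schedule, the probability that $x$ is not isolated is at most
$$\psi(x)=\sum_{q\ge1}2^{-(\lambda-1)q}\sum\nu_A(x)\,\pi_A(x).$$
The inner sum is over all families of $q$ disjoint intervals in $\{1,\dots,n\}$, and $A$ is the union of the family. This expression does not involve the schedule, so we use it to define $\psi$ on all of $F$.

**Step 3: $\psi$ is usually small.** Fix $A$ and fix the bits outside $A$. Consider the left-to-right process that copies these bits and draws each bit in $A$ from $\mu(\cdot\mid x_{<i})$, halting if the prefix has probability zero. It produces each matching $x\in F$ with probability $\pi_A(x)$. So these values sum to at most 1.

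The number $\nu_A(x)$ depends only on the bits outside $A$. Its sum over all settings of those bits is $|F|$. Therefore $\mathbb E_\mu[\nu_A\pi_A]\le1$.

There are at most $n^{2q}$ families of $q$ intervals, so
$$\mathbb E_\mu\psi\le\sum_{q\ge1}(n^22^{1-\lambda})^q\le4n^22^{-\lambda}.$$
By Markov's inequality, the fraction of $x$ that are irregular or have $\psi(x)>1/2$ is at most $9n^22^{-\lambda}<1/(400n)$. For every other $x$, the fitting schedule is drawn with probability $1/B$. Given that schedule, $x$ is isolated with probability at least $1/2$. ∎

### Proof of Proposition 2

Write $\alpha=\alpha(F)$ and $\epsilon=1/(200n)$. At *level* $\ell\in\{0,\dots,L\}$ we run trials with $K=n-\ell+\lambda$. Call the level *safe* if $\alpha\le2^{-\ell}$, which is equivalent to $|F|2^{-K}\le2^{-\lambda}$. Level 0 is safe.

**The success probability.** Step 1 of a trial selects a given $x\in F$ with probability $2^{-K}\rho(x)$. A trial therefore succeeds with probability
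$$\sum_{x\in F}2^{-K}\rho(x)\cdot\frac1M\sum_{j=0}^{M-1}(1-\rho(x))^j=\frac{2^{\ell-\lambda}}{M}\,\alpha_\ell,$$
where
$$\alpha_\ell=2^{-n}\sum_{x\in F}\big(1-(1-\rho(x))^M\big).$$
At a safe level we claim that
$$0\le\alpha-\alpha_\ell\le\epsilon(\alpha+2^{-L}).\tag{5}$$
If $\alpha\ge2^{-L-\lambda}$, Proposition 1 and the choice $M=2B\lambda$ give
$$\alpha-\alpha_\ell\le\alpha\Big(\frac1{400n}+e^{-\lambda}\Big)\le\epsilon\alpha.$$
Otherwise $\alpha-\alpha_\ell\le\alpha\le\epsilon2^{-L}$. This proves (5).

**The estimator.** Let $\hat\alpha_\ell$ be $M2^{\lambda-\ell}$ times the fraction of successes in $20(n+1)M2^\lambda/\epsilon^2$ trials. At a safe level the success probability is at most $2^{-\lambda}/M$. By Chebyshev's inequality and a union bound, with probability at least $19/20$ every safe level satisfies
$$|\hat\alpha_\ell-\alpha_\ell|\le\epsilon2^{-\ell}.$$
Assume this event holds.

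Visit the levels in increasing order. Return $\hat\alpha_\ell$ at the first level where $\hat\alpha_\ell\ge2^{-\ell}/3$ or $\ell=L$. If a safe level does not stop the search, then (5) gives
$$\alpha<(1/3+3\epsilon)2^{-\ell}\le2^{-\ell-1}.$$
Thus every visited level is safe.

At the last visited level, either $\ell=L$ or $\alpha\ge(1/3-\epsilon)2^{-\ell}\ge2^{-\ell}/4$. In both cases $2^{-\ell}\le4(\alpha+2^{-L})$. The total error is therefore at most $5\epsilon(\alpha+2^{-L})$, as required.

**The cost.** Given $x$, step 3 performs at most $1/\rho(x)$ uniqueness tests in expectation. So the expected number of tests in a trial at a safe level is at most
$$1+\sum_{x:\rho(x)>0}2^{-K}\rho(x)\cdot\frac1{\rho(x)}\le2.$$
The expected number of calls over all safe levels is then at most an explicit bound $B\cdot\mathrm{poly}(n)$. Abort and return 0 if the number of calls exceeds 20 times this bound. By Markov's inequality, the procedure is still correct with probability at least $9/10$. Taking the median of $O(\log(2/\eta))$ runs completes the proof. ∎

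### Proof of Proposition 3

The estimates use their own randomness, so we may regard the whole table $\hat f$ as drawn in advance. It has fewer than $2^{n+1}$ entries. With probability at least $1-\delta/2$, all of them satisfy $|\hat f(v)-f(v)|\le f(v)/(40n)$. Fix such a table.

Since $f(v0)+f(v1)=2f(v)$, the prefix $v$ is extended by the bit $a$ with probability at least
$$\Big(1-\frac1{20n}\Big)\frac{f(va)}{2f(v)}.$$
For $z\in E$ we have $f(z)\ge1$. Multiplying these bounds along $z$ gives
$$r(z)\ge\frac{0.95}{2^nf(\varnothing)}.$$
Hence $2^{n+1}\hat f(\varnothing)r(z)>1$, and the minimum in step 3 equals its second argument.

Each round thus accepts every $z\in E$ with the same probability $1/(2^{n+1}\hat f(\varnothing))$. An accepted string is exactly uniform on $E$, so the returned program has law $p$.

Because $f(\varnothing)=Z+2^{-L}\le2Z$, a round accepts with probability $Z/(2\hat f(\varnothing))>1/5$. All rounds fail with probability at most $\delta/2$. This proves the claim about the output.

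A round uses at most $2n+1$ estimates. It uses at most $n+1$ further calls to find which prefix of $z$, if any, lies in $X$. The bound on calls follows from Proposition 2. ∎

### Proof of Proposition 4

Let $X_0$ contain each string of $\{0,1\}^{kw}$ independently with probability $\theta=m/(32N^t)$. Independently, choose a uniform pattern $y$ and set $Y=Y(y)$. Consider the two instances
$$X^-=\{0^L\}\cup1X_0,\qquad X^+=X^-\cup1Y.$$

**True samples find $Y$.** The prior mass of $1Y$ is $N^{-t}/2$. By (1), the expected prior mass of $X^-$ is at most $(1+m)N^{-t}/64$. Let $\omega$ be the ratio of the mass of $X^+\setminus1Y$ to the mass of $1Y$. Then $\mathbb E\,\omega\le m/16$.

On $X^+$, the probability that $m$ independent posterior samples all miss $1Y$ is $(1+1/\omega)^{-m}\le\omega/m$. So, averaged over the instance, the algorithm run on $X^+$ outputs a member of $1Y$ with probability at least $15/16-1/2=7/16$.

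**The algorithm rarely finds $Y$.** Suppose it makes at most $Q$ calls. Fix its randomness, so that it becomes a decision tree with at most $2^Q$ leaves. Run it on $X^-$. Let $C_1,C_2,\dots$ be the sets determined by the queries that receive the answer "no", and let $U$ be their union.

Each leaf determines $U$, and the leaf is reached only if $X_0\cap U=\emptyset$. That has probability at most $e^{-\theta|U|}$. Therefore
$$\Pr\big[|U|>(Q+4)/\theta\big]\le2^Qe^{-Q-4}<0.02.$$

Let $\mathcal H_j$ be the set of patterns hit by $C_j$ and by no earlier $C_i$. Then $x_{C_j}(\mathcal H_j)\subseteq C_j\setminus\bigcup_{i<j}C_i$, so these images are disjoint subsets of $U$. Summing (2) over $j$ shows that at most $QN^t/m+\Gamma|U|$ patterns $y'$ have $Y(y')\cap U\neq\emptyset$.

When $|U|\le(Q+4)/\theta$, this count is at most $161\,\Gamma QN^t/m$. (If $Q=0$, then $U$ is empty.) The pattern $y$ is independent of the run on $X^-$, so
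$$\Pr[Y\cap U\ne\emptyset]\le0.02+\frac{161\,\Gamma Q}{m\beta}.$$

If $Y\cap U=\emptyset$, every query has the same answer on $X^+$ as on $X^-$, and the two runs have the same output. The output on $X^-$ is independent of $y$. It therefore meets $1Y$ with probability at most $mN^{-t}\le0.01$. Combining these bounds gives
$$\frac7{16}\le0.03+\frac{161\,\Gamma Q}{m\beta},$$
and so $Q\ge m\beta/(400\Gamma)$. ∎

### Proof of Proposition 5

We may assume $|\mathcal H|\ge N^t/m$, since otherwise (2) is immediate. Draw $y$ uniformly from $\mathcal H$. Let $T$ be its set of fixed blocks and let $x=x_C(y)$. In this proof subscripts refer to blocks, and $t_i=|T\cap\{1,\dots,i\}|$.

**Step 1: given $y_{\le i}$, there are at most $2^s$ possibilities for $x_{\le i}$.** Take an accepting run on $1x$, and consider its state after block $i$. Then $x_{\le i}$ is the lexicographically first string that agrees with $y_{\le i}$ and can lead to that state. Otherwise, substituting an earlier such string would produce an earlier element of $C\cap Y(y)$. So $y_{\le i}$ and the state determine $x_{\le i}$.

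**Step 2: an identity for $t_i$.** Define the following random variables, with each probability evaluated at the realized values:
$$a_i=-\log\Pr[x_{\le i}],\qquad d_i=-\log\Pr[x_{\le i}\mid T,y_{\le i}],$$
$$u_i=\log\big(N^{t_i}\Pr[y_{\le i}\mid T]\big),\qquad v_i=\log\frac{\Pr[x_{\le i}\mid T]}{\Pr[x_{\le i}]}.$$
Note that $u_0=v_0=0$ and that $a_i$ is a function of $x$ alone. The pair $(T,x_{\le i})$ determines $y_{\le i}$, so
$$\Pr[x_{\le i}\mid T]=\Pr[y_{\le i}\mid T]\cdot\Pr[x_{\le i}\mid T,y_{\le i}].$$
Taking logarithms gives
$$w\,t_i=a_i+u_i-v_i-d_i.\tag{6}$$

**Step 3: typical patterns.** Call $y$ *typical* if all of the following hold.

1. $0\le d_i\le s+\lambda$ for $1\le i\le k$.
2. $u_j\ge u_i-\lambda$ for $0\le i<j\le k$.
3. $v_j\ge v_i-\lambda$ for $0\le i<j\le k$.
4. $\Pr[T]\ge2^{-\lambda}/\beta$.

Each individual condition fails with probability at most $2^{-\lambda}$, by the following applications of (3).

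1. Condition on $(T,y_{\le i})$, and let $P'$ be uniform on the at most $2^s$ possibilities from Step 1.
2. Condition on $(T,y_{\le i})$, and let $P'$ be uniform on the $N^{t_j-t_i}$ settings of the fixed blocks in $(i,j]$.
3. Condition on $(T,x_{\le i})$, and let $P'$ be the law of $x_{i+1},\dots,x_j$ given $x_{\le i}$ alone.
4. Let $P'$ be uniform on the $\beta$ sets of size $t$.

There are $(k+1)^2\le n^2$ conditions in total. So at least half of $\mathcal H$ is typical.

For a typical pattern, condition 4 gives
$$u_k=\log\frac{N^t}{|\mathcal H|\Pr[T]}\le\log(m\beta)+\lambda,\qquad v_k=\log\frac{\Pr[T\mid x]}{\Pr[T]}\le\log\beta+\lambda.$$

**Step 4: recovering $T$ from $x$ and short advice.** For a typical pattern, let $\bar u_i$ be $\max_{0\le j\le i}u_j$ rounded down to a multiple of $g$. Define $\bar v_i$ in the same way. Conditions 2 and 3 give
$$u_i-\bar u_i\in[-\lambda,g),\qquad v_i-\bar v_i\in[-\lambda,g).$$
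Substituting into (6) and using condition 1, we obtain
$$-g-s-2\lambda\ <\ w\,t_i-(a_i+\bar u_i-\bar v_i)\ <\ g+\lambda.$$
This confines $wt_i$ to an open interval of length $s+2g+3\lambda=w$. Such an interval contains at most one multiple of $w$. Hence $(x,\bar u,\bar v)$ determines every $t_i$. It therefore determines $T$, and so also $y$.

Both $\bar u$ and $\bar v$ are nondecreasing, start at 0, and never exceed $\log(m\beta)+2\lambda$. Such a sequence is specified by stating, for each positive multiple of $g$ in this range, when it is first reached, if at all. There are at most $k+1\le n$ choices for each multiple. Since $g\ge2\lambda$, the number of pairs $(\bar u,\bar v)$ is at most
$$n^{(2\log(m\beta)+4\lambda)/g}\le n^2(m\beta)^{(2\log n)/g}=\Gamma/2.$$
So at most $\Gamma/2$ typical patterns share one value of $x$. It follows that $|\mathcal H|\le\Gamma\,|x_C(\mathcal H)|$. ∎

### Proof of Proposition 6

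**Step 1: cutting a parse tree into pieces.** Let $y$ be a pattern hit by $C$, and let $x=x_C(y)$. Choose a parse tree of $x$, viewed as a binary tree of nonterminals with one leaf per bit. Mark the last leaf of each block. Also mark every lowest common ancestor of two marked leaves. There are $2k-1$ marked nodes.

For a marked node $v$, let $v'$ be its highest ancestor, possibly $v$ itself, that has the same marked leaves below it. The *piece* of $v$ is the set of positions below $v'$ but not below $v$.

The pieces partition the unmarked positions. Indeed, given an unmarked leaf, take its lowest ancestor that has marked leaves below it. The leaf belongs to the piece of the lowest common ancestor of those marked leaves, and to no other piece.

A piece consists of two intervals, each possibly empty. Neither contains the last position of a block, so each lies inside one block. Thus a piece meets at most two blocks.

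**Step 2: describing a piece.** Let $A$ and $A'$ be the nonterminals at $v$ and $v'$. The restriction of $x$ to the piece is a pair $(\xi,\zeta)$ with $A'\Rightarrow^*\xi A\zeta$. It is the lexicographically first such pair that has the required lengths and agrees with $y$. Otherwise a substitution would give an earlier element of $C\cap Y(y)$.

The restriction can therefore be recovered from:

- the two nonterminals, using $2\sigma$ bits;
- the endpoints of the spans of $v$ and $v'$, using $4\sigma$ bits;
- two bits stating which of the two intervals lie in fixed blocks;
- the bits that $y$ fixes inside the piece.

**Step 3: describing a block.** Describe block $j$ of $x$ by its last bit, followed by the descriptions of the pieces that meet it. Put a flag bit before each piece and one at the end. This can be decoded given only the grammar and $j$.

Each piece is used for at most two blocks. The total length of the $k$ descriptions is therefore at most
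$$2k+4k(6\sigma+3)+2tw\le40k\sigma+2tw=3tw.$$
Call a value of block $j$ *simple* if it is decoded from some description shorter than $3w/4$ bits. This notion depends only on the grammar and $j$. Each block has fewer than $N^{3/4}$ simple values. By the displayed bound, $x$ has at most $4t$ blocks that are not simple.

**Step 4: counting.** Call a pattern *exceptional* if at least $t/2$ of its fixed values are simple. We have $\beta\le(2^{13}e)^t$ and $2^{14}e<2^{16}\le N^{1/8}$. So the number of exceptional patterns is at most
$$\beta N^t\cdot2^tN^{-t/8}\le N^t.$$
For any other pattern, $T$ consists of some non-simple blocks of $x$ and fewer than $t/2$ further blocks. Given $x$, the number of possibilities for $T$ is at most
$$2^{4t}\sum_{j\le t/2}\binom kj\le2^{4t}(2^{14}e)^{t/2}\le2^{12t}.$$
Since $x$ and $T$ determine $y$, this proves (2). ∎

## 2 Width/calls trade-off

We now deduce the theorems. The function $\Lambda(a,b)=aH_2(\min\{b/a,1/2\})$ is homogeneous of degree one and nondecreasing in both arguments. For integers $k\ge1$ and $t\ge0$, put $V(k,t)=\sum_{j\le t}\binom kj$. We use the standard estimates
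$$\frac{2^{\Lambda(k,t)}}{k+1}\le V(k,t)\le2^{\Lambda(k,t)},\qquad V(k+1,t)\le2V(k,t),\qquad V(k,t+1)\le(k+1)V(k,t).\tag{7}$$
For $t\le k/2$, the first lower bound also holds with $\binom kt$ in place of $V(k,t)$.

**Proof of Theorem 1(a).** With $w=s-2\lambda$, (7) gives
$$B=V\big(\lceil n/w\rceil,\lfloor L/w\rfloor+2\big)\le2(n+1)^2\,V\big(\lfloor n/w\rfloor,\lfloor L/w\rfloor\big)\le2(n+1)^2\,2^{\Lambda/w}.$$
Now apply Proposition 3. ∎

**Proof of Theorem 1(b).** Set
$$g=\lceil\sqrt{s\lambda}\,\rceil,\qquad w=s+2g+3\lambda,\qquad k=\Big\lfloor\frac{n-1}w\Big\rfloor,\qquad t=\min\Big\{\Big\lfloor\frac{L-6}w\Big\rfloor,\Big\lfloor\frac k2\Big\rfloor\Big\}.$$
Then $g\ge2\lambda$, $w\le3s$, and $w=s\,(1+O(\sqrt{\log n/s}))$. Write $L'=\min\{L,n/2\}$. We have
$$t\le L'/w\le t+2,\qquad k\le n/w\le k+1,\qquad\Lambda\le L'\log(en).$$

If $t\le0$, then $\Lambda/s$ and $\log m$ are both $O(\log n)$, and there is nothing to prove. So let $t\ge1$. Then (1) holds, and
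$$\log m\le\Lambda/s\le3(t+2)\log(en)\le9t\log(en)\le4\lambda t-7\le tw-7.$$
Hence $m\le N^t/100$. Propositions 4 and 5 now give
$$\log Q\ge\Big(1-\frac{2\log n}g\Big)\log(m\beta)-O(\log n).$$
By (7) and monotonicity,
$$\Lambda/w-O(\log n)\le\log\beta\le\Lambda/w.$$
In particular $\log(m\beta)\le2\Lambda/s$. Since $(\log n)/g=O(\sqrt{\log n/s})$, the stated bound follows. Every instance used contains the known program $0^L$. ∎

**Proof of Theorem 2.** Take a grammar of size at most $G$, form its left quotient by the letter 1, and convert the result to Chomsky normal form. This gives $G^{O(1)}$ nonterminals. So Proposition 6 applies to every query with a common $\sigma=\Theta(\log G)$. Set
$$w=40\cdot2^{13}\sigma,\qquad t=\Big\lfloor\frac{n-1}{2^{13}w}\Big\rfloor,\qquad k=2^{13}t.$$
If $t=0$, then $n/\log G=O(1)$ and the claim is trivial. Otherwise (1) holds because $L\ge n/2$, and we have $\beta\ge(k/t)^t=2^{13t}$. Propositions 4 and 6, with $m=1$, give
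$$Q\ge\frac{2^{13t}}{400\cdot2^{12t}}=\frac{2^t}{400},\qquad\text{where }\ t=\Omega(n/\log G).$$
∎
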